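\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\lep}{\le_p}
\newcommand{\succR}{\ensuremath{\mathtt{succ}\exists\R}}
\newcommand{\succETR}{\ensuremath{\mathrm{succETR}}}
\newcommand{\SATp}{\ensuremath{\textsc{Sat}_{\textit{prob}}}}
\newcommand{\SATi}{\ensuremath{\textsc{Sat}_{\textit{interven}}}}
\newcommand{\Lp}{\ensuremath{\mathcal{L}_{\textit{prob}}}}
\newcommand{\Li}{\ensuremath{\mathcal{L}_{\textit{interven}}}}

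\title{A Short Proof of the Hardness of Reasoning\\ about Probabilities and Causality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van der Zander, Bl\"aser, and Li\'skiewicz (2023) showed that satisfiability for probabilistic and interventional languages with summation is complete for \succR, the succinct variant of $\exists\R$. The known proofs of hardness pass through a chain of auxiliary problems and need a bound on the size of solutions from real algebraic geometry. The later proofs of membership rest on a simulation of real RAMs. We give a self-contained proof that needs none of these. For hardness, we represent real numbers by differences of probabilities, divided by a common probability which is only required to be positive. For membership, we describe a causal model of exponential size by a formula of polynomial depth. Apart from basic facts about Boolean circuits, the only result we use is Carath\'eodory's theorem.
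\end{abstract}

\section{Introduction}

Many questions in probabilistic and causal inference ask whether a set of assumptions is consistent, or whether it entails a given identity. Both can be posed as satisfiability problems in a language of (in)equalities between probabilities. A typical formula is the back-door adjustment \cite{Pearl}
\[
 \PP([X{=}1]\,Y{=}1)\;=\;\sum_{z}\PP(Y{=}1\mid X{=}1\wedge Z{=}z)\cdot\PP(Z{=}z),
\]
where $[X{=}1]$ denotes the intervention $\mathit{do}(X{=}1)$. Since sums can be nested, a short formula can constrain exponentially many probabilities.

Van der Zander, Bl\"aser, and Li\'skiewicz \cite{ZBL} studied the satisfiability problem \SATp{} for formulas without interventions and the problem \SATi{} for formulas with them. They introduced the class \succR, whose defining problem \succETR{} is the existential theory of the reals (ETR) with the input formula described by a Boolean circuit. Their main result is the following.

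\begin{theorem}[Main; \cite{ZBL}]\label{thm:main}
Both \SATp{} and \SATi{} are complete for \succR.
\end{theorem}

\paragraph{Our Contribution.}
We prove Theorem~\ref{thm:main} directly from the definitions. Each direction consists of one short encoding lemma and one application of it.

The obstacle to hardness is that real unknowns are unbounded and probabilities are not. Earlier proofs bound the size of a solution, construct a triply exponentially small constant by repeated squaring, and scale the instance by this constant. We observe that the scale does not have to be known. It can be a probability $h$ that is chosen by the model, subject only to $h>0$. A system of polynomial equations given by a circuit then turns into a single inequality, in which the circuit appears as one event (Lemma~\ref{lem:rules}).

For membership, we shrink a model to exponentially many exogenous values and write its interventional probabilities as explicit polynomials. The resulting formula has polynomial depth. If its nodes are named by their paths from the root, a circuit describing it comes for free (Lemma~\ref{lem:template}).

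\paragraph{Previous Work on the Complexity of the Problems.}
Without summation, satisfiability is $\mathtt{NP}$-complete for linear terms \cite{FHM,MII} and $\exists\R$-complete for polynomial terms \cite{MII}. With summation, the closest work on hardness is that of Bl\"aser, D\"orfler, Li\'skiewicz, and van der Zander \cite{BDLZ}, who gave a second proof that avoids conditional probabilities. It starts from the problem $\Sigma_{vi}$-ETR of \cite{ZBL} and scales it using the bound of Grigoriev and Vorobjov \cite{GV}. The same paper characterizes \succR{} by nondeterministic real RAMs running in exponential time, through a succinct version of the simulation in \cite{EHM}. Ibeling, Icard, and Moss\'e \cite{IIM} and D\"orfler, van der Zander, Bl\"aser, and Li\'skiewicz \cite{DZBL} use this characterization to prove membership, even for counterfactual formulas. The table lists what each proof passes through.

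\begin{center}\small
\begin{tabular}{lll}
\toprule
\emph{Source} & \emph{Hardness} & \emph{Membership}\\
\midrule
\cite{ZBL} & three auxiliary problems, solution bound & two auxiliary problems (see Remark~\ref{rem:link})\\
\cite{BDLZ} & four auxiliary problems, solution bound & \\
\cite{IIM,DZBL} & & real RAM characterization of \succR\\
This paper & Lemma~\ref{lem:rules} & Lemma~\ref{lem:template}, Carath\'eodory's theorem\\
\bottomrule
\end{tabular}
\end{center}

Several of our ingredients are borrowed. Writing a signed number as a difference of two probabilities is from \cite{BDLZ}. Reading a summation variable through a constant random variable is from \cite{ZBL}, and Boolean formulas over summation variables are placed inside events in \cite{DZBL}. Introducing one unknown per node of a formula goes back to Tseitin \cite{Tseitin} and is used for ETR in \cite{SS,ZBL}. Homogenization is classical. Miltzow \cite{Miltzow} points out that restricting ETR to open bounded domains is elementary, in contrast to closed ones, and real-valued functions are translated into distributions for second-order logic in \cite{Hannula}. Our small model argument follows \cite{FHM,MII}; see also \cite{RGW,ZTB}. What we add is the use of a free scale for this problem, and an arrangement of these ideas that makes the auxiliary problems and the machine model unnecessary.

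\paragraph{Structure of the Paper.}
Sec.~\ref{sec:prelim} recalls the languages. Sec.~\ref{sec:succ} defines \succETR{} and shows how to produce its instances, and Sec.~\ref{sec:rules} shows how to express succinct systems of equations with probabilities. Theorem~\ref{thm:main} is proved in Sec.~\ref{sec:main}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Syntax of the Languages.}
We use the languages of \cite{ZBL}. Random variables take values in $\Val=\{0,\dots,c-1\}$ for a fixed $c\ge2$. An \emph{atom} has the form $X{=}x$, where $x$ is a value or a dummy variable. An \emph{event} $\delta$ is a Boolean combination of atoms, and an \emph{intervention} $\alpha$ is a possibly empty conjunction of atoms. Terms and formulas are generated by
\[
 e::=\PP([\alpha]\delta\mid\delta')\ \big|\ e+e\ \big|\ e\cdot e\ \big|\ \textstyle\sum_x e,
 \qquad\qquad
 \varphi::=e\le e\ \big|\ \neg\varphi\ \big|\ \varphi\wedge\varphi .
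\]
The operator $\sum_x$ binds the dummy variable $x$ and sums over $\Val$. The terms $\PP([\alpha]\delta\mid\delta')$ are called \emph{primitives}, and we omit $[\alpha]$ if it is empty and $\delta'$ if it is a tautology. The language \Li{} consists of the formulas without free dummy variables, and \Lp{} of those among them in which all interventions are empty. The symbols $=$, $>$, and $\vee$ are the usual abbreviations. The constants $0$ and $1$ are the probabilities of a contradiction and of a tautology.

\paragraph{Semantics.}
A \emph{model} is a recursive structural causal model \cite{Pearl}. It has exogenous variables with an arbitrary joint distribution, and finitely many endogenous variables in some order. Each endogenous variable $X_i$ is computed by a measurable function $F_i$ from the earlier ones and the exogenous values. In particular, every joint distribution of the endogenous variables arises from a model. Our proof applies whether the order is prescribed by the indices or chosen by the model.

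An intervention $\alpha$ is read as a partial assignment (if two atoms conflict, the last one counts) and replaces the functions of the assigned variables by constants. We say that $[\alpha]\delta$ holds at an exogenous value if $\delta$ holds for the values computed by the modified functions. The value of $\PP([\alpha]\delta\mid\delta')$ is the probability of $[\alpha](\delta\wedge\delta')$ divided by that of $[\alpha]\delta'$. A zero denominator is not discussed in \cite{ZBL}. We give the primitive the value $1$ in this case, as in \cite{MII}, and treat other conventions in Remark~\ref{rem:null}. The problems \SATp{} and \SATi{} ask whether a given formula of \Lp, respectively \Li, is true in some model.

\paragraph{Notation and Standard Facts.}
We write $\lep$ for polynomial-time many-one reducibility. We use two textbook facts. First, given a polynomial-time algorithm and an input length, one can construct in polynomial time a Boolean circuit that simulates the algorithm on inputs of that length \cite{AB}. Second, every point in the convex hull of a set $S\subseteq\R^d$ is a convex combination of at most $d+1$ points of $S$ (Carath\'eodory's theorem \cite{Car}).

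\section{Succinct Formulas over the Reals}\label{sec:succ}

An \emph{ETR formula} is a syntax tree whose leaves are labeled with $0$, $1$, or real variables, and whose inner nodes are labeled with $+,\cdot,=,<,\le,\wedge,\vee,\neg$. Every node is either a term or a formula, according to its label, and the root is a formula.

\begin{definition}[\cite{ZBL}]\label{def:succ}
An instance of \succETR{} is a Boolean circuit $C$ with $N$ inputs. For each $v\in\{0,1\}^N$, the output $C(v)$ either marks $v$ as unused or lists the label, the parent, and the children of $v$, as far as these exist. The variables are $x_i$ with $i\in\{0,1\}^N$. The circuit is a yes-instance if its used nodes form an ETR formula that is satisfiable over $\R$. The class \succR{} consists of all problems $A$ with $A\lep\succETR$.
\end{definition}

In \cite{ZBL}, the labels $\neg$ and $\le$ are assumed not to occur. Our hardness proof allows them and our membership proof avoids them, so we obtain Theorem~\ref{thm:main} for both versions of the definition.

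To write down instances, we use \emph{templates}. A template is an ETR formula with two extra features. It may use the operators $\sum_{j<R}$, $\prod_{j<R}$, $\bigwedge_{j<R}$, and $\bigvee_{j<R}$, where $R\ge1$ is given in binary. Moreover, each leaf is a Boolean circuit that receives the values of the indices $j$ in whose scope it lies and returns $0$, $1$, or the binary name of a variable. A template stands for the ETR formula obtained by writing out all these operators.

\begin{lemma}\label{lem:template}
Given a template, one can compute in polynomial time a circuit that describes an equivalent ETR formula without $\neg$ and $\le$.
\end{lemma}

\begin{proof}
Push the negations of the template down to the comparisons by De Morgan's laws. Then write every comparison or negated comparison as a disjunction of at most two of $e<e'$, $e=e'$, $e'<e$. The size grows by a constant factor; call the new size $\sigma$.

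Write out each indexed operator as a balanced binary tree by repeatedly halving the range of its index. An operator with range $R$ contributes at most $\lceil\log_2R\rceil$ levels, so the whole tree has depth at most $\sigma$. Give the root the name $1$ and the children of $v$ the names $2v$ and $2v+1$. All names of nodes and variables then fit into $N=\sigma+1$ bits.

The digits of $v$ after the leading $1$ spell the path from the root to $v$. We follow this path in the template, keep track of the current range of every index, and evaluate the circuit at a leaf if we reach one. In polynomial time, this either gives the label of $v$ or shows that $v$ is unused. The parent and the children are determined by the name and the label. Converting this algorithm into a circuit, with the template hard-wired, proves the lemma.
\end{proof}

\section{Succinct Equations in the Probabilistic Language}\label{sec:rules}

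Consider real vectors $\xi=(\xi_a)_{a\in\{0,1\}^m}$. A \emph{rule} is a pair $(p,D)$, where $p$ is a nonzero integer polynomial in $k$ variables and $D$ is a Boolean circuit with $km$ inputs and one output. We say that $\xi$ \emph{obeys} the rule if
\[
 p(\xi_{a_1},\dots,\xi_{a_k})=0\qquad\text{for all $(a_1,\dots,a_k)$ accepted by $D$.}
\]

\begin{lemma}\label{lem:rules}
Fix polynomials $p_1,\dots,p_\kappa$ and a Boolean formula $B$ in $\kappa$ variables. Given $m$ and circuits $D_1,\dots,D_\kappa$, one can compute in polynomial time a formula of \Lp{} without conditioning that is satisfiable if and only if some real vector $\xi$ makes $B$ true, where the $i$th variable of $B$ is read as ``$\xi$ obeys $(p_i,D_i)$''.
\end{lemma}

\begin{proof}
We use random variables $A=(A_1,\dots,A_m)$, $S$, $H$, $E_0$, $E_1$, and write
\[
 h:=\PP(H{=}1),\qquad q(a):=\PP(A{=}a\wedge S{=}1)-\PP(A{=}a\wedge S{=}0).
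\]
Let $\varphi_0$ be the formula $h>0\,\wedge\,\PP(E_0{=}0\wedge E_1{=}1)=1$. Every model of $\varphi_0$ \emph{represents} the vector with entries $\xi_a=q(a)/h$.

\emph{Every real vector $\xi$ is represented.} Choose $h\in(0,1]$ with $h\sum_a|\xi_a|\le1$. Give probability $h\max(\xi_a,0)$ to $(A,S)=(a,1)$ and $h\max(-\xi_a,0)$ to $(A,S)=(a,0)$. Spread the remaining mass evenly over these $2^{m+1}$ outcomes, which does not change any $q(a)$. Let $H$ be independent of $(A,S)$ and equal to $1$ with probability $h$, and let $E_0=0$ and $E_1=1$.

\emph{Every rule $(p,D)$ can be expressed.} Take dummy variables $g=(g_1,\dots,g_L)$, one for each input and each gate of $D$, and let $a_1,\dots,a_k$ be the blocks of $g$ that belong to the inputs. Consider the statement that $g$ is an accepting computation of $D$: each $g_j$ is $0$ or $1$, each gate has the value prescribed by its predecessors, and the output is $1$. It is a conjunction of local conditions, hence a Boolean formula of polynomial size in the statements ``$g_j=0$'' and ``$g_j=1$''. Replacing these by the atoms $E_0{=}g_j$ and $E_1{=}g_j$ turns it into an event $\tau(g)$. In a model of $\varphi_0$, the probability $\PP(\tau(g))$ is $1$ if $g$ is an accepting computation, and $0$ otherwise.

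Let $\hat p(z_1,\dots,z_k,h)=h^{\deg p}\,p(z_1/h,\dots,z_k/h)$ be the homogenization of $p$, and consider
\begin{equation}\label{eq:rule}
 \sum_{g_1}\cdots\sum_{g_L}\ \PP(\tau(g))\cdot\hat p\big(q(a_1),\dots,q(a_k),h\big)^2\ \le\ 0 .
\end{equation}
In a model of $\varphi_0$, the left-hand side equals $h^{2\deg p}$ times the sum of $p(\xi_{a_1},\dots,\xi_{a_k})^2$ over the tuples accepted by $D$. Since $h>0$, inequality \eqref{eq:rule} holds if and only if the represented vector obeys the rule.

The language has no subtraction, but the square in \eqref{eq:rule} is a fixed integer polynomial in $2k+1$ primitives. Write it as $Q^+-Q^-$, where $Q^+$ and $Q^-$ have nonnegative coefficients. Then \eqref{eq:rule} becomes $\sum_g\PP(\tau(g))\cdot Q^+\le\sum_g\PP(\tau(g))\cdot Q^-$, which is a formula of \Lp{} of polynomial size.

If $\varphi_i$ is this formula for $(p_i,D_i)$, then $\varphi_0\wedge B(\varphi_1,\dots,\varphi_\kappa)$ has the required property.
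\end{proof}

\begin{example}
Read $a$ as an integer. The equations $\xi_0=2$ and $\xi_{a+1}=\xi_a^2$ for $a<2^m-1$ form two rules. For the second one, \eqref{eq:rule} reads $\sum_g\PP(\tau(g))\cdot(h\,q(a_2)-q(a_1)^2)^2\le0$, where $\tau$ checks that $a_2=a_1+1$. As $|q(a)|\le1$, every model must have $h\le2^{-2^{2^m-1}}$. The reduction neither constructs this number nor needs to know it.
\end{example}

\section{Proof of the Main Theorem}\label{sec:main}

Since $\Lp\subseteq\Li$, we have $\SATp\lep\SATi$. Theorem~\ref{thm:main} therefore follows from the two reductions
\[
 \SATi\lep\succETR\qquad\text{and}\qquad\succETR\lep\SATp .
\]

\begin{proposition}\label{prop:member}
$\SATi\lep\succETR$.
\end{proposition}

\begin{proof}
Let $\varphi\in\Li$ have the random variables $X_1,\dots,X_n$. Substituting values for the dummy variables in the primitives of $\varphi$ gives a list $t_0,\dots,t_{J-1}$ of \emph{instances}, possibly with repetitions. Here $J\le|\varphi|\,c^{|\varphi|}$, and $t_j$ is computable from $\varphi$ and $j$ in polynomial time. The value of an instance $\PP([\alpha]\delta\mid\delta')$ is determined by the probabilities of $[\alpha](\delta\wedge\delta')$ and $[\alpha]\delta'$. So the truth of $\varphi$ depends only on the probabilities of $2J$ such statements. Put $K=2J+1$.

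\emph{Small models suffice.} Take a model of $\varphi$. Endogenous variables that do not occur in $\varphi$ are never intervened on, so we can eliminate them by substituting their functions. For an exogenous value $\mathbf u$, let $\chi(\mathbf u)\in\{0,1\}^{2J}$ list the truth values of the $2J$ statements. The vector of their probabilities is the expectation of $\chi$, and $\chi$ takes finitely many values. By Carath\'eodory's theorem, this vector is a convex combination $\sum_{u<K}w_u\,\chi(\mathbf u_u)$. Replace the exogenous variables by a single one that takes the value $u<K$ with probability $w_u$, and let the functions treat $u$ as they treated $\mathbf u_u$. The new model has the same order and still satisfies $\varphi$. We call models of this form \emph{small}.

\emph{Describing a small model.} Assume first that the order is $X_1,\dots,X_n$. We use real variables $w_u$ and $f_{u,x_1\dots x_i}$ for $u<K$, $1\le i\le n$, and $x_1,\dots,x_i\in\Val$. The latter is meant to be $1$ if $F_i(x_1,\dots,x_{i-1},u)=x_i$, and $0$ otherwise. The small models correspond exactly to the solutions of
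\begin{equation}\label{eq:model}
 \sum_uw_u=1\ \wedge\ \bigwedge_u0\le w_u\ \wedge
 \bigwedge_u\bigwedge_{\mathbf x\in\Val^n}\bigwedge_i
 \Big(f_{u,x_1\dots x_i}^2=f_{u,x_1\dots x_i}\ \wedge\sum_{b\in\Val}f_{u,x_1\dots x_{i-1}b}=1\Big).
\end{equation}
In such a model, the probability of $[\alpha]\delta$ is given by the truncated factorization \cite{Pearl}
\begin{equation}\label{eq:trunc}
 \pi(\alpha,\delta):=\sum_u\sum_{\mathbf x\in\Val^n}
 \mathbf 1[\mathbf x\text{ agrees with $\alpha$ and satisfies $\delta$}]\cdot w_u\cdot
 \prod_{i:\ X_i\text{ not set by }\alpha}f_{u,x_1\dots x_i}.
\end{equation}
Indeed, fix $u$. Among the $\mathbf x$ that agree with $\alpha$, the product is $1$ for the one that the model computes from $u$ under $\alpha$, and $0$ for all others.

\emph{Evaluating $\varphi$.} For each instance $t=\PP([\alpha]\delta\mid\delta')$, take a real variable $z_t$, and abbreviate $a_t=\pi(\alpha,\delta\wedge\delta')$ and $b_t=\pi(\alpha,\delta')$. The formula
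\begin{equation}\label{eq:cond}
 \bigwedge_{j<J}\Big((0<b_{t_j}\wedge z_{t_j}\cdot b_{t_j}=a_{t_j})\ \vee\ (b_{t_j}=0\wedge z_{t_j}=1)\Big)
\end{equation}
says that every $z_t$ is the value of $t$. Let $\varphi^*$ be $\varphi$ with each primitive replaced by the variable $z_t$, where $t$ is its instance under the current values of the dummy variables. Then the conjunction $\Psi$ of \eqref{eq:model}, \eqref{eq:cond}, and $\varphi^*$ is satisfiable if and only if $\varphi$ has a small model with the given order.

The formula $\Psi$ is a template computable in polynomial time. To see this, code $\mathbf x$ as a number below $c^n$, regard the indicator in \eqref{eq:trunc} as a leaf, and let the product run over all $i$, with the factor $1$ if $\alpha$ sets $X_i$. Name each variable by its letter and its subscript, written in binary. Then every leaf is computable in polynomial time from $\varphi$ and the indices, and so it is given by a circuit.

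If the model may choose the order, we put $\bigvee_{\rho<n!}$ in front of $\Psi$ and let the leaves first rename $X_1,\dots,X_n$ in $\varphi$ by the $\rho$th permutation. This is again a template, because renaming affects only the leaves. In both cases, Lemma~\ref{lem:template} gives the required circuit.
\end{proof}

\begin{remark}\label{rem:null}
Suppose that a primitive with denominator $0$ is instead regarded as undefined. If this makes the comparison containing it false, as in \cite{IIM}, conjoin each comparison of $\varphi^*$ with $\bigwedge_t0<b_t$, where $t$ runs over the instances of its own primitives. If it disqualifies the model, delete the second alternative in \eqref{eq:cond}. The hardness proof uses no conditioning and is not affected.
\end{remark}

\begin{remark}\label{rem:link}
It matters that all interventions share the variables $w$ and $f$. The membership reduction printed in the appendix of \cite{ZBL} gives each intervention its own distribution and does not relate these distributions to each other. It therefore maps $\PP(X{=}1\wedge Y{=}1)=1\wedge\PP([X{=}1]Y{=}1)=0$ to a true sentence. This formula is unsatisfiable, since setting $X$ to the value it already has changes nothing. The theorem itself is not affected, as the later proofs \cite{IIM,DZBL} also show.
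\end{remark}

We now turn to hardness.

\begin{proposition}\label{prop:hard}
$\succETR\lep\SATp$.
\end{proposition}

\begin{proof}
Let $C$ be a circuit with $N$ inputs. For each $v\in\{0,1\}^N$, we use four real unknowns: the variable $x_v$ of the instance, the value $y_v$ of the node $v$ (with $1$ for true and $0$ for false), a witness $s_v$, and a depth $d_v$. Together they form a vector $\xi$ indexed by $m=N+2$ bits. We consider the following rules.

\begin{enumerate}
\item[(R1)] For each used node $v$, with children $l$ and $r$ as far as they exist, the polynomial that the table assigns to the label of $v$ vanishes. Here $\Delta=y_r-y_l$ and
\[
 \Gamma(\mathit{yes},\mathit{no})=\big((y_v-1)^2+\mathit{yes}^2\big)\cdot\big(y_v^2+\mathit{no}^2\big).
\]
\begin{center}
\begin{tabular}{cl@{\qquad\qquad}cl}
\toprule
\emph{Label}&\emph{Polynomial}&\emph{Label}&\emph{Polynomial}\\
\midrule
$0$, $1$, $x_i$ & $y_v$, \ $y_v-1$, \ $y_v-x_i$ & $\neg$ & $y_v+y_l-1$\\
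$+$ & $y_v-y_l-y_r$ & $=$ & $\Gamma(\Delta,\ \Delta s_v-1)$\\
$\cdot$, $\wedge$ & $y_v-y_ly_r$ & $<$ & $\Gamma(\Delta s_v^2-1,\ \Delta+s_v^2)$\\
$\vee$ & $y_v-y_l-y_r+y_ly_r$ & $\le$ & $\Gamma(\Delta-s_v^2,\ \Delta s_v^2+1)$\\
\bottomrule
\end{tabular}
\end{center}
\item[(R2)] $d_v-d_w-1=0$ for each used node $v$ with parent $w$.
\item[(R3)] $1=0$ for each pair $(v,w)$ that shows one of the following defects:
\begin{itemize}
\item $C(v)$ is not a legal description, or the children of $v$ are not distinct, or they do not fit the label of $v$ in number and type (term or formula);
\item $v$ lists $w$ as its parent or as a child, but $w$ does not list $v$ in the opposite role;
\item $v$ is used and has no parent, and either $v$ is a term or $w\ne v$ is also used and has no parent.
\end{itemize}
\item[(R4)] $y_v=0$ for each used node $v$ without a parent.
\end{enumerate}
Here (R1) consists of one rule for each kind of label, with all variables $x_i$ counted as one kind. So there are constantly many rules, and their polynomials do not depend on $C$. Their circuits can be built in polynomial time, since each only has to evaluate $C$ on a few nodes and compare bit strings. By Lemma~\ref{lem:rules}, it suffices to show that $C$ is a yes-instance if and only if some $\xi$ obeys (R1)--(R3) and violates (R4).

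We first check the table. The polynomial $\Gamma(\mathit{yes},\mathit{no})$ vanishes exactly if $y_v=1$ and $\mathit{yes}=0$, or $y_v=0$ and $\mathit{no}=0$. In each of the three comparisons, $\mathit{yes}=0$ is solvable for $s_v$ exactly if the comparison of $y_l$ with $y_r$ is true, and $\mathit{no}=0$ is solvable exactly if it is false. The other entries compute $y_v$ directly. Hence, if the children of $v$ have their correct values, then the polynomial of $v$ vanishes for some $s_v$ if and only if $y_v$ is the correct value of $v$.

Suppose that $C$ is a yes-instance. Let $x$ be a satisfying assignment, let $y_v$ and $d_v$ be the value and the depth of the node $v$, and choose the $s_v$ as just described. Then (R1)--(R3) are obeyed. The root has value $1$, so (R4) is violated.

Conversely, suppose that $\xi$ obeys (R1)--(R3) and violates (R4). Then there is a used node $v_0$ without a parent such that $y_{v_0}\neq0$. By (R3), no other used node lacks a parent, and by (R2), the parent pointers have no cycle. So they lead from every used node to $v_0$, and by (R3) the used nodes form an ETR formula with root $v_0$. By (R1) and induction from the leaves, $y_v$ is the value of $v$ under the assignment $x$. As $y_{v_0}\ne0$, this assignment satisfies the formula.
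\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion}

We have proved the completeness of \SATp{} and \SATi{} without bounding the size of real solutions and without a machine model over the reals. The bound can be avoided because the languages can state the strict inequality $h>0$. For the same reason, our argument does not replace it for problems with closed bounded domains, such as the auxiliary problem over $[-\frac18,\frac18]$ in \cite{ZBL}.

The proof also recovers three later results. Hardness holds without conditioning, and allowing negations in Definition~\ref{def:succ} does not change the class; both were first shown in \cite{BDLZ}. Moreover, membership extends to counterfactual formulas, as first shown in \cite{IIM,DZBL}. The small model argument does not depend on the form of the events. For a Boolean combination of $[\alpha_1]\delta_1,\dots,[\alpha_k]\delta_k$, one sums in \eqref{eq:trunc} over $k$ vectors $\mathbf x$, one for each intervention. The indicator then tests that each vector agrees with its intervention and that the combination is true, and the $k$ corresponding products are multiplied.

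\end{document}
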